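\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vt}{\vartheta}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\trans}{^{\mathsf T}}

\title{A Short Proof of Consistency for Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression relates a scalar response to an array of covariates through a coefficient array of low rank. Zhou, Li and Zhu derived consistency of its maximum likelihood estimator from Vapnik--Chervonenkis and Glivenko--Cantelli theory. This article gives a proof that needs only dominated convergence, Markov's inequality and the compactness of a ball. One argument covers normal, binary and Poisson responses with any strictly increasing link, and it yields exponentially small error probabilities. The normal and Poisson parts of the theorem are obtained as stated. The binary part, read literally, is false, and we give counterexamples. We prove it for the coefficient array under every nondegenerate design. A separate dimension count extends it to the factor matrices, under any design, at all identifiable parameters outside a Lebesgue null set. A short proof of asymptotic normality is included.
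\end{abstract}

\section{Introduction}

A brain image is an array with far more entries than a study has subjects, so a regression on images must restrict its coefficients in some way. \citet{ZLZ} proposed a generalized linear model whose coefficient array is a sum of a few outer products. Their main theorem, Theorem~1 of that article, assumes bounded i.i.d.\ covariates and a globally identifiable true parameter. It asserts that the maximum likelihood estimator (MLE) is consistent in the normal and Poisson models with a compact parameter space, and in the binary model with no such restriction. Their Theorem~2 passes from consistency to asymptotic normality. The difficulty is that the likelihood is not concave, the link is arbitrary, and in the binary model the parameter space is unbounded.

Earlier approaches to results of this kind fall into three groups. The first proves a uniform law of large numbers. \citet{ZLZ} use the fact that their predictors form a Vapnik--Chervonenkis class, deduce a Glivenko--Cantelli property, and apply the general theory of M-estimators \citep{vdV}. Uniform convergence is also the route of \citet{Tucker} for Tucker regression and of \citet{Lock} for array responses. The second group exploits concavity of the log-likelihood in the unrestricted coefficient \citep{FK,HP}. These arguments are short, but they exclude links such as the Cauchy link for binary data. The third group gives finite sample bounds in high dimensions, for projected gradient iterates or penalized estimators, under further conditions on the design \citep{CRY,ZWH}. The last of these papers also shows that the unpenalized estimator need not exist, because the arrays of bounded rank need not form a closed set \citep{dSL}.

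In this article we return to the finite covering argument of \citet{Wald}. We apply it to the coefficient array, ignoring the rank constraint, and we add one point at infinity for each direction. The ingredients are classical. Compactifying the parameter space goes back to \citet{KW} and \citet{Bahadur}; see \citet{RS} for a recent use in regression. Bounding a likelihood ratio through a fractional moment is the device of \citet{Chernoff}. Directions of escape are familiar in ordinary binary regression \citep{Silvapulle}; see also \citet[Example~5.40]{vdV}. What makes them fit together here is that the three response densities are bounded, and that along every direction of escape the likelihood of one observation vanishes with positive probability.

We make two contributions. The first is the proof, which consists of Lemma~\ref{lem:main} and a few lines of deduction. It uses no empirical process theory, law of large numbers, derivative or concavity. The second is a correction. Identifiability alone does not give consistency in the binary model, so that part of the theorem cannot be proved as printed. We prove two corrected forms of it and show by example that their qualifications cannot be dropped.

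Section~\ref{sec:model} sets up the model. Section~\ref{sec:est} defines the estimator and states the key lemma. Section~\ref{sec:theory} treats identifiability, consistency and asymptotic normality. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc} is a brief discussion. All proofs are in the Appendix.

\section{Model}
\label{sec:model}

\subsection{Preliminaries}

Arrays in $\R^{p_1\times\cdots\times p_D}$ carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm. For factor matrices $B_d=[\beta_d^{(1)},\ldots,\beta_d^{(R)}]\in\R^{p_d\times R}$, write
\[
\vt=(B_1,\ldots,B_D),\qquad
\llbracket\vt\rrbracket=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)},
\]
where $\circ$ is the outer product. Following \citet{ZLZ}, let $\cB$ be the set of $\vt$ for which $B_1,\ldots,B_{D-1}$ have first rows of ones and $B_D$ has a strictly decreasing first row. The ordering removes the permutation ambiguity. We regard $\cB$ as an open subset of $\R^k$, where $k$ is the number of free entries.

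Our positive results use only that $\cB$ is open and defined by polynomial inequalities, and that $\llbracket\vt\rrbracket$ is polynomial in $\vt$. They therefore also hold when further entries are fixed, as is needed for $D=2$.

\subsection{Tensor Regression Model}

The covariate $X$ is a bounded random array with compact support $\cX$. Given $X$, the response $Y$ has an exponential family density $f(y\mid\mu)$ with respect to a measure $\nu$. Its mean $\mu$ lies in an open interval $M$ and satisfies
\[
g(\mu)=\eta=\langle\llbracket\vt\rrbracket,X\rangle
\]
for a strictly increasing link $g$. We observe i.i.d.\ pairs $(y_i,x_i)$, $i=1,\ldots,n$, generated under $\vt_0$, and put $B_0=\llbracket\vt_0\rrbracket$.

In the normal, binary and Poisson models, $M$ is $\R$, $(0,1)$ and $(0,\infty)$ respectively. Consistency rests on three properties that they share.
\begin{itemize}
\item[(P1)] The density is continuous in $\mu$, and $0<f\le K$ for a constant $K$.
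\item[(P2)] The integral $\int f^{1/2}d\nu$ is bounded for $\mu$ in compact subsets of $M$. In the three models it is, respectively, constant, at most $\sqrt2$, and at most $\sum_y(\mu^y/y!)^{1/2}$.
\item[(P3)] As $\mu$ tends to either endpoint of $M$, $f(y\mid\mu)\to0$ on a set of positive $\nu$-measure. In the normal model every $y$ will do. In the other two, take $y=1$ at the lower endpoint and $y=0$ at the upper.
\end{itemize}
No regularity of the link is needed. Indeed, $g(m)<\eta<g(m')$ is equivalent to $m<g^{-1}(\eta)<m'$. Hence $g^{-1}$ is continuous on $g(M)$, and it tends to an endpoint of $M$ if $\eta\to\pm\infty$ within $g(M)$.

Call an array $A$, of any rank, \emph{admissible} if $\langle A,x\rangle\in g(M)$ for all $x\in\cX$. For such $A$ put
\[
p_A(y\mid x)=f\bigl(y\mid g^{-1}(\langle A,x\rangle)\bigr).
\]
For the model to be defined, $\llbracket\vt\rrbracket$ must be admissible throughout the parameter space. In the binary model on all of $\cB$ the predictor is unrestricted, so $g$ maps onto $\R$ and every array is admissible.

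Let $\cV$ be the linear span of $\cX$ and $\Pi$ the orthogonal projection onto $\cV$. Then $p_A=p_{\Pi A}$. Moreover,
\begin{equation}\label{eq:span}
P(\langle u,X\rangle\ne0)>0\qquad\text{for every nonzero }u\in\cV,
\end{equation}
since otherwise $\cX$ would be orthogonal to $u$. We call the design \emph{nondegenerate} if $E[(\vect X)(\vect X)\trans]$ is nonsingular, that is, if $\Pi$ is the identity.

\section{Estimation}
\label{sec:est}

Let $L_n(A)=\prod_{i=1}^np_A(y_i\mid x_i)$. We consider any estimator $\hat\vt_n$ in the parameter space whose array $\hat B_n=\llbracket\hat\vt_n\rrbracket$ satisfies
\begin{equation}\label{eq:est}
L_n(\hat B_n)\ge\tfrac12L_n(B_0).
\end{equation}
Every MLE qualifies. This includes the normal model with unknown variance, where the maximizer does not depend on the variance. Any point attaining half the supremum of the likelihood also qualifies, and by (P1) such points exist even when an MLE does not.

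The next lemma contains all the probability in the consistency proof.

\begin{lemma}\label{lem:main}
Consider the normal, binary or Poisson model. Let $\cC\subset\cV$ be a closed set of admissible arrays with $\Pi B_0\notin\cC$. Then there are $C<\infty$ and $\rho\in(0,1)$ such that, for all $n$,
\[
P\Bigl\{\sup_{A\in\cC}L_n(A)\ge\tfrac12L_n(B_0)\Bigr\}\le C\rho^n .
\]
\end{lemma}

\section{Theory}
\label{sec:theory}

Throughout, the dimensions and the rank are fixed and $n\to\infty$.

\subsection{Score and Information}
\label{sec:score}

This subsection is used only for asymptotic normality. Here $f$ may be any exponential family density $\exp\{(y\theta-b(\theta))/a(\phi)+c(y,\phi)\}$, with $\theta$ interior to the natural parameter space. \citet[Proposition~2]{ZLZ} define the information through a Hessian that involves $\theta''(\eta)$. Accordingly, we take $\theta(\eta)$ to be twice continuously differentiable on the open interval $g(M)$. The score and Hessian of one observation, with respect to the free entries of $\vt$, are
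\begin{equation}\label{eq:score}
\psi(\vt)=\frac{Y-\mu}{a(\phi)}\,\nabla_\vt\theta,\qquad
H(\vt)=\frac{Y-\mu}{a(\phi)}\,\nabla_\vt^2\theta-\frac{b''(\theta)}{a(\phi)}\,\nabla_\vt\theta\,\nabla_\vt\theta\trans .
\end{equation}
Given $X$, the response has mean $\mu=b'(\theta)$ and variance $\sigma^2=a(\phi)b''(\theta)$. Hence $E\psi(\vt_0)=0$, and the information matrix is
\[
I(\vt_0)=\mathrm{Var}\,\psi(\vt_0)=-EH(\vt_0)
=E\Bigl[\frac{\mu'(\eta)^2}{\sigma^2}\,\nabla_\vt\eta\,\nabla_\vt\eta\trans\Bigr].
\]

\subsection{Identifiability}

Put $F(\vt)=\Pi\llbracket\vt\rrbracket$. By \eqref{eq:span}, two parameters give the same law of $(Y,X)$ exactly when they have the same value of $F$. Thus $\vt_0$ is (globally) \emph{identifiable} if it is the only solution of $F(\vt)=F(\vt_0)$ in the parameter space.

On a noncompact space, $F(\vt_0)$ might still be approached by the values of $F$ at distant parameters. Call $\vt_0\in\cB$ \emph{stable} if, for sequences in $\cB$, $F(\vt_j)\to F(\vt_0)$ implies $\vt_j\to\vt_0$.

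\begin{proposition}\label{prop:null}
For every covariate distribution, the points of $\cB$ that are identifiable but not stable form a Lebesgue null set.
\end{proposition}

\subsection{Asymptotics}

We can now state the main result.

\begin{theorem}[Consistency]\label{thm:cons}
Let the covariates be i.i.d.\ and bounded, the link strictly increasing, and $\vt_0$ identifiable. Let $\hat\vt_n$ satisfy \eqref{eq:est}.
\begin{enumerate}
\item In the normal, Poisson and binary models with a compact parameter space $\cB_0\subset\cB$, we have $\hat\vt_n\to\vt_0$ and $\hat B_n\to B_0$.
\item In the binary model on all of $\cB$, we have $\Pi\hat B_n\to\Pi B_0$. In particular, $\hat B_n\to B_0$ under every nondegenerate design.
\item In the binary model on all of $\cB$, under any design, we have $\hat\vt_n\to\vt_0$ and $\hat B_n\to B_0$ if $\vt_0$ is stable. This covers all identifiable $\vt_0$ outside a Lebesgue null set.
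\end{enumerate}
In each limit, the probability of an error of at least $\epsilon$ decays exponentially in $n$, for every $\epsilon>0$. The convergence therefore holds in probability and almost surely.
\end{theorem}

\noindent\textit{Remark 1: }
Part~1 contains the normal and Poisson cases of \citet[Theorem~1]{ZLZ}, and parts~2 and~3 correct the binary case. Nondegeneracy is the design condition that their Remark~3.2 uses to verify global identifiability.

\smallskip
\noindent\textit{Remark 2: }
Proposition~\ref{prop:null} is needed only for the last sentence of part~3. The proofs of parts~2 and~3 apply without change to normal and Poisson responses whenever $g(M)=\R$, as for the identity and log links respectively.

\smallskip
Given consistency, the classical expansion of the score equation \citep{Cramer} yields the limit law directly, without quadratic mean differentiability.

\begin{theorem}[Asymptotic Normality]\label{thm:norm}
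In the setting of Section~\ref{sec:score}, with bounded covariates, let $\vt_0$ be interior to the parameter space and let $I(\vt_0)$ be nonsingular. If $\hat\vt_n$ is consistent and is an MLE with probability tending to one, then $\sqrt n(\hat\vt_n-\vt_0)$ converges in distribution to $N(0,I(\vt_0)^{-1})$.
\end{theorem}

\section{Counterexamples}
\label{sec:ex}

The proofs of the two theorems do not depend on this section. Its purpose is to show that the binary case has to be qualified.

\begin{proposition}\label{prop:ex}
In the binary model on $\cB$ with the logit link, each of the following occurs for some finitely supported $X$ and some identifiable $\vt_0$.
\begin{enumerate}
\item An MLE exists with probability tending to one. Yet for every $T$, with probability at least $1/2-o(1)$, every MLE has $\|\hat B_n\|>T$.
\item The design is nondegenerate, and the decomposition of $B_0$ is unique up to scaling and permutation. Yet for every $T$, with probability at least $1/2-o(1)$, some MLE has $\|\hat\vt_n\|>T$.
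\end{enumerate}
\end{proposition}

\noindent\textit{Remark 3: }
The first example refutes the binary statement as printed, whether its conclusion refers to the array or to the factors. The second shows that the conditions of Remark~3.2 of \citet{ZLZ}, which do give convergence of the array, do not give convergence of the factors. So the exceptional set in part~3 of Theorem~\ref{thm:cons} cannot be removed even under those conditions.

\section{Discussion}
\label{sec:disc}

Consistency in tensor regression separates into two questions. The statistical question is whether the likelihood locates $\Pi B_0$. Lemma~\ref{lem:main} answers it with no reference to rank. The deterministic question is whether $\Pi B_0$ determines the factors continuously. Identifiability settles this on a compact space, and at almost every point otherwise.

The same division applies to other decompositions of the coefficient array. It also applies to models with an intercept and bounded ordinary covariates, which can be appended to $X$. On the other hand, the constants in Lemma~\ref{lem:main} come from a finite cover and are not explicit. The argument therefore gives no information when the dimensions grow with $n$.

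\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:main}}

Write $r_A=p_A(Y\mid X)/p_{B_0}(Y\mid X)$ and $U=K/p_{B_0}(Y\mid X)$. By (P1), $r_A\le U$ and $U\ge1$. The true mean ranges over a compact subset of $M$, so (P2) gives
\[
EU^{1/2}=K^{1/2}\,E\int p_{B_0}(y\mid X)^{1/2}\,d\nu(y)<\infty .
\]
Both passages to the limit under an expectation below are dominated by $U^{1/2}$.

Identify $\cV$ with its open unit ball through $A\mapsto A/(1+\|A\|)$, and let $\bar\cC$ be the closure of $\cC$ in the closed ball. Each point of this compact set either belongs to $\cC$ or is a unit vector $u\in\cV$, approached when $\|A\|\to\infty$ and $A/\|A\|\to u$.

Fix $z\in\bar\cC$. Let $N_j$ be its open $1/j$-neighborhood in the ball, and put
\[
q_j=\sup_{A\in\cC\cap N_j}r_A,\qquad q=\lim_{j\to\infty}q_j .
\]
The $q_j$ decrease, and they are measurable because $r_A$ is continuous in $A$. We claim that $Eq^s<1$ for some $s\in(0,1/2]$.
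\begin{itemize}
\item[--] If $z\in\cC$, then $q=r_z$ and $Eq=1$. Since $z\ne\Pi B_0$, \eqref{eq:span} shows that $q$ is not almost surely $1$. Hence $Eq^{1/2}=1-\frac12E(q^{1/2}-1)^2<1$.
\item[--] If $z=u$ is at infinity, then $\langle u,X\rangle\ne0$ with positive probability, by \eqref{eq:span}. On this event $\langle A,X\rangle\to\pm\infty$ as $A$ approaches $z$, with the sign of $\langle u,X\rangle$, so the mean tends to an endpoint of $M$. By (P3) and the positivity of $p_{B_0}$, we get $P(q=0)>0$. Hence $Eq^s\to P(q>0)<1$ as $s\downarrow0$.
\end{itemize}
Fix such an $s$. Since $Eq_j^s\to Eq^s$, there is a $j$ with $Eq_j^s<1$. By Markov's inequality and independence,
\[
P\Bigl\{\sup_{A\in\cC\cap N_j}L_n(A)\ge\tfrac12L_n(B_0)\Bigr\}
\le P\Bigl\{\prod_{i=1}^nq_j(y_i,x_i)^s\ge2^{-s}\Bigr\}
\le2\,(Eq_j^s)^n .
\]
Finitely many of the neighborhoods so chosen cover $\bar\cC$. Adding their bounds proves the lemma. \qed

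\subsection*{Proof of Proposition~\ref{prop:null}}

We use the following standard facts \citep[Sections~2.2, 2.8 and~2.9]{BCR}.
\begin{itemize}
\item[--] Sets defined by first-order formulas in polynomial equalities and inequalities are semialgebraic.
\item[--] A semialgebraic map does not increase dimension, and an injective one preserves it.
\item[--] A nonempty semialgebraic set $G$ satisfies $\dim(\bar G\setminus G)<\dim G$.
\item[--] A semialgebraic subset of $\R^k$ of dimension less than $k$ is Lebesgue null.
\end{itemize}
Let $\kappa(\vt)=\vt/(1+\|\vt\|)$ and $G=\{(\kappa(\vt),F(\vt)):\vt\in\cB\}$, so that $\dim G=k$. The projection $S$ of $\bar G\setminus G$ onto the second coordinate has dimension less than $k$.

Suppose $\vt_0$ is identifiable but not stable. Passing to a subsequence, we find $\vt_j$ with $F(\vt_j)\to F(\vt_0)$ and $\kappa(\vt_j)\to z\ne\kappa(\vt_0)$. The point $(z,F(\vt_0))$ lies in $\bar G$, and by identifiability it does not lie in $G$. Thus $F(\vt_0)\in S$. The identifiable points of $F^{-1}(S)$ form a semialgebraic set that $F$ maps injectively into $S$. This set has dimension less than $k$, so it is null. \qed

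\subsection*{Proof of Theorem~\ref{thm:cons}}

Fix $\epsilon>0$. For part~2, apply Lemma~\ref{lem:main} to $\cC=\{A\in\cV:\|A-\Pi B_0\|\ge\epsilon\}$.

For parts~1 and~3, let $\cC$ be the closure of $\{F(\vt):\|\vt-\vt_0\|\ge\epsilon\}$, with $\vt$ ranging over the parameter space. In part~1 this set is compact before taking the closure, so $\cC$ consists of admissible arrays and omits $\Pi B_0$ by identifiability. In part~3 all arrays are admissible, and $\cC$ omits $\Pi B_0$ by stability. In both cases, \eqref{eq:est} and Lemma~\ref{lem:main} give
\[
P(\|\hat\vt_n-\vt_0\|\ge\epsilon)\le C\rho^n .
\]
The claims about $\hat B_n$ follow from continuity of $\llbracket\cdot\rrbracket$, the last sentence of part~3 from Proposition~\ref{prop:null}, and almost sure convergence from the Borel--Cantelli lemma. \qed

\subsection*{Proof of Theorem~\ref{thm:norm}}

Let $\psi_n$ and $H_n$ be the sample averages of $\psi$ and $H$. With probability tending to one,
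\[
0=\psi_n(\hat\vt_n)=\psi_n(\vt_0)+\bar H_n(\hat\vt_n-\vt_0),\qquad
\bar H_n=\int_0^1H_n\bigl(\vt_0+t(\hat\vt_n-\vt_0)\bigr)\,dt .
\]
By \eqref{eq:score}, $H$ is affine in $Y$. Its coefficients are uniformly continuous in $(\vt,X)$ on the product of $\cX$ and a small closed ball about $\vt_0$. Hence
\[
\|\bar H_n-H_n(\vt_0)\|\le o_P(1)\cdot\frac1n\sum_{i=1}^n(1+|y_i|),
\]
and the law of large numbers gives $\bar H_n\to-I(\vt_0)$ in probability. By the central limit theorem, $\sqrt n\,\psi_n(\vt_0)$ converges in distribution to $N(0,I(\vt_0))$. Slutsky's lemma completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:ex}}

In both examples $X$ is uniform on finitely many arrays. Let $\eta^0$ be the vector of true predictors at these arrays, and $\tilde\eta$ the vector of empirical logits. Then $\tilde\eta$ is finite with probability tending to one, and $\sqrt n(\tilde\eta-\eta^0)$ has a nondegenerate centered normal limit. When finite, $\tilde\eta$ is the unique maximizer of the likelihood over all predictor vectors. So if some parameter fits $\tilde\eta$ exactly, the MLEs are precisely the parameters that do.

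\medskip
\noindent\emph{Part 1.} Take $D=4$, $R=1$ and $B=(1,t_1)\circ(1,t_2)\circ(1,t_3)\circ(c_1,c_2)$. Let $X$ be uniform on the five arrays that represent the linear functionals
\begin{gather*}
\eta_1=b_{1111}=c_1,\qquad \eta_2=b_{1112}=c_2,\qquad \eta_3=b_{2111}-b_{1211}=c_1(t_1-t_2),\\
\eta_4=b_{2111}-b_{1121}=c_1(t_1-t_3),\qquad \eta_5=b_{2211}+b_{2222}=t_1t_2(c_1+c_2t_3).
\end{gather*}
The true parameter has $c_1=1$ and $c_2=t_1=t_2=t_3=0$, so $\eta^0=(1,0,0,0,0)$. It is identifiable, because $\eta=\eta^0$ forces $c_1=1$, $c_2=0$, $t_1=t_2=t_3$ and $t_1^2=0$.

With probability tending to one, $\tilde\eta_1>0$ and $\tilde\eta_2\ne0$. The system $\eta=\tilde\eta$ then reduces to a cubic in $t_1$ with leading coefficient $\tilde\eta_2$. This has a real root, so an MLE exists and every MLE solves the system.

Since $t_1t_2\ge-(t_1-t_2)^2/4$, a solution with $|c_2t_3|\le c_1$ requires $\tilde\eta_5\ge-\tilde\eta_3^2/(2\tilde\eta_1)$. The right side is $O_P(1/n)$, so this inequality fails with probability tending to $1/2$. When it fails, every MLE has
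\[
|b_{1121}|=c_1|t_3|>\tilde\eta_1^2/|\tilde\eta_2|,
\]
and this lower bound tends to infinity in probability.

\medskip
\noindent\emph{Part 2.} Take arrays of size $2\times2\times2\times5$ and $R=5$. Let $X$ be uniform on the $40$ coordinate arrays. The design is nondegenerate, and the empirical logits form an array $\tilde B$.

\smallskip
\emph{The true parameter.} Let $\cL_0$ be the five-dimensional space of $2\times2\times2$ arrays satisfying
\begin{equation}\label{eq:L}
a_{122}=a_{221},\qquad a_{212}=a_{221},\qquad 4a_{222}=a_{211}+a_{121}+a_{112}-a_{111}.
\end{equation}
It is invariant under permutations of the three modes. For $V(t)=(1,t_1)\circ(1,t_2)\circ(1,t_3)$, the equations become
\begin{equation}\label{eq:t}
t_2(t_3-t_1)=0,\qquad t_1(t_3-t_2)=0,\qquad 4t_1t_2t_3-t_1-t_2-t_3+1=0 .
\end{equation}
The first two confine $t$ to the coordinate axes and the diagonal. On the diagonal the third reads $(2t_1-1)^2(t_1+1)=0$. The solutions are thus the coordinate vectors $e_1,e_2,e_3$, together with $\frac12\mathbf 1$ and $-\mathbf 1$. Call the corresponding arrays $V_1,\ldots,V_5$. They form a basis of $\cL_0$: the first three are independent and have $(a_{221},a_{222})=(0,0)$, while this pair is $(1/4,1/8)$ for $V_4$ and $(1,-1)$ for $V_5$.

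Up to scale, $\cL_0$ contains no other array of rank one. Such an array would have $a_{111}=0$, so by symmetry we may take its first factor to be $(0,1)$. Then \eqref{eq:L} makes the matrix $(a_{2jl})$ a multiple of $\mathrm{diag}(4,1)$, which cannot have rank one.

Put $B_0=\sum_{r=1}^5V_r\circ\beta_4^{(r)}$, where $B_4$ is invertible with first row $(5,4,3,2,1)$. The five slices of $B_0$ along the last mode span $\cL_0$. In any decomposition with at most five terms, the outer products of the first three factors must therefore be a basis of $\cL_0$. Hence $B_0$ has rank five and a unique decomposition.

\smallskip
\emph{Nearby arrays.} For $B$ near $B_0$, the span $\cL(B)$ of the slices is described by \eqref{eq:L} with the right sides replaced by linear forms in $a_{111},a_{211},a_{121},a_{112},a_{221}$ that depend smoothly on $B$. This perturbs \eqref{eq:t} smoothly. At $e_1$ the gradients in \eqref{eq:t} are $(0,-1,0)$, $(0,-1,1)$ and $(-1,-1,-1)$, which are independent. By symmetry and the implicit function theorem, the roots $e_1,e_2,e_3$ persist. They give arrays $V_r(B)\in\cL(B)$ with $V_r(B)\to V_r$ as $B\to B_0$, for $r=1,2,3$.

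At $\frac12\mathbf 1$, the first two equations have a nonsingular Jacobian in $(t_2,t_3)$. They therefore determine $t_2$ and $t_3$ locally as smooth functions of $(t_1,B)$. The third equation becomes $h_B(t_1)=0$, with $h_{B_0}(t_1)=(2t_1-1)^2(t_1+1)$. This function has a nondegenerate local minimum at $1/2$, so the nearby minimum value $m(B)$ of $h_B$ is smooth in $B$, and $m(B_0)=0$. The gradient of $m$ is nonzero, because adding $\delta a_{111}$ to $a_{222}$ in every slice lowers $m$ by $4\delta$. By the delta method, $P\{m(\tilde B)<0\}\to1/2$.

\smallskip
\emph{A divergent exact fit.} Let $B\to B_0$ with $m(B)<0$. Then $h_B$ has two roots $\tau<\tau'$ tending to $1/2$. They give arrays $W,W'\in\cL(B)$ of the form $V(t)$, with
\[
W\to V_4,\qquad \frac{W'-W}{\tau'-\tau}\to\dot V=\frac{d}{d\tau}V(\tau\mathbf 1)\Big|_{\tau=1/2}.
\]
Comparing entries gives $V_5=-9(V_1+V_2+V_3)+28V_4-6\dot V$. Hence $V_1,\ldots,V_4,\dot V$ is a basis of $\cL_0$, and the first slice of $B_0$ has coordinates $(-4,-5,-6,30,-6)$ in it.

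It follows that $V_1(B),V_2(B),V_3(B),W,W'$ is eventually a basis of $\cL(B)$, in which the coordinates of the first slice of $B$ tend to $(-4,-5,-6,+\infty,-\infty)$. Expanding all five slices in this basis decomposes $B$ into five outer products, and these coordinates form the first row of the last factor matrix. They are eventually distinct, so after sorting we obtain $\vt\in\cB$ with $\llbracket\vt\rrbracket=B$ and $\|\vt\|\to\infty$. For $B=\tilde B$ this parameter is an MLE. Since $\tilde B\to B_0$ in probability, the claim follows. \qed

\begin{thebibliography}{99}

\bibitem[Bahadur(1967)]{Bahadur}
Bahadur, R.~R. (1967). Rates of convergence of estimates and test statistics. \emph{Ann. Math. Statist.} 38, 303--324.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., M.~Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Chen et~al.(2019)]{CRY}
Chen, H., G.~Raskutti, and M.~Yuan (2019). Non-convex projected gradient descent for generalized low-rank tensor regression. \emph{J. Mach. Learn. Res.} 20, 1--37.

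\bibitem[Chernoff(1952)]{Chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.

\bibitem[Cram\'er(1946)]{Cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[de~Silva and Lim(2008)]{dSL}
de~Silva, V. and L.-H. Lim (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30, 1084--1127.

\bibitem[Fahrmeir and Kaufmann(1985)]{FK}
Fahrmeir, L. and H.~Kaufmann (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Ann. Statist.} 13, 342--368.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N.~L. and D.~Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

\bibitem[Kiefer and Wolfowitz(1956)]{KW}
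Kiefer, J. and J.~Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

\bibitem[Li et~al.(2013)]{Tucker}
Li, X., H.~Zhou, and L.~Li (2013). Tucker tensor regression and neuroimaging analysis. arXiv:1304.5637.

\bibitem[Lock(2017)]{Lock}
Lock, E.~F. (2017). Tensor-on-tensor regression. arXiv:1701.01037.

\bibitem[Reverbel and Segers(2026)]{RS}
Reverbel, M. and J.~Segers (2026). Unrestricted conditional maximum likelihood estimation for a Fr\'echet regression model. arXiv:2609.14607.

\bibitem[Silvapulle(1981)]{Silvapulle}
Silvapulle, M.~J. (1981). On the existence of maximum likelihood estimators for the binomial response models. \emph{J. Roy. Statist. Soc. Ser. B} 43, 310--313.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

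\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

\bibitem[Zhou, Li and Zhu(2012)]{ZLZ}
Zhou, H., L.~Li, and H.~Zhu (2012). Tensor regression with applications in neuroimaging data analysis. arXiv:1203.3209. Statement numbers refer to this version.

\bibitem[Zhou, Wong and He(2020)]{ZWH}
Zhou, Y., R.~K.~W. Wong, and K.~He (2020). CP degeneracy in tensor regression. arXiv:2010.13568.

\end{thebibliography}

\end{document}
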